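\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools,natbib}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}
\title{Few Tests Suffice: interlacing critical values and a logarithmic closed testing shortcut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mogensen and Markussen showed that closed testing of $m$ hypotheses takes at most $m(m-1)/2$ local tests for a class of combination tests containing their `Too Many, Too Improbable' test TMTI$_\infty$, also known as the one-sided exact Berk--Jones test. Later shortcuts need a linear number of local tests at a fixed level. We prove that for TMTI$_\infty$, calibrated under independence, $\mathcal O(\log m)$ local tests determine the rejections at any fixed level $\alpha$, and that $2\lceil\log_2 m\rceil$ suffice when $\alpha\le0.05$. The order is also logarithmic for $k$-FWER control and for bounding the number of false hypotheses in any set. All adjusted $p$-values are obtained from $3(m-1)$ local tests. The shortcuts are exact and rest on a finite-sample theorem: the critical values for consecutive sample sizes interlace. We also show that, over the whole class of Mogensen and Markussen, $m(m-1)/2$ is exactly the number of local tests needed for the adjusted $p$-values.
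\end{abstract}

\section{Introduction}

The Closed Testing Procedure of \citet{marcus} turns tests of joint hypotheses into a procedure with strong control of the family-wise error rate (FWER). It also gives simultaneous confidence sets for the number of false hypotheses in any collection \citep{gs}. As it involves $2^m-1$ local tests, its use depends on shortcuts. In 1988, Hommel found one for the Simes test \citep{hommel}. \citet{meijer} reduced its running time to linear after sorting, and \citet{gmks} extended it to confidence sets. For general monotone and symmetric local tests, \citet{gs} and \citet{dobriban} gave shortcuts with quadratically many local tests. For sum tests, \citet{tian} obtained the rejections at a fixed level in linear time. Recently, \citet[Appendix A.3]{he} described a scan that gives the confidence bound for one set from linearly many local tests, assuming only monotonicity and symmetry.

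\citet{mm} proposed the `Too Many, Too Improbable' (TMTI) combination tests. The central member of this family, TMTI$_\infty$, had high power against both sparse and dense alternatives in their simulations. It coincides with the one-sided exact Berk--Jones test \citep{bj,mns}, or test with equal local levels \citep{glf}. Their main result on closed testing (Theorem 4 there) is that $m(m-1)/2$ local tests give FWER control and all adjusted $p$-values for a class of monotone statistics containing TMTI$_\infty$. To our knowledge, the best orders that existing methods give for this test are $m$ local tests at a fixed level and $m^2$ for all adjusted $p$-values.

In this paper, we lower these orders to $\log m$ and $m$. With a million hypotheses and $\alpha=0.05$, forty local tests determine the rejections of the full Closed Testing Procedure. The same orders cannot be reached for the whole class of \citet{mm}, as we show by lower bounds.

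Our algorithms follow a known pattern. Reducing closed testing to the size of the largest unrejected set is Hommel's idea. \citet{ghs} extended it to tests that compare order statistics with critical values that decrease in the sample size, and our scan for adjusted $p$-values is adapted from \citet{meijer}. For the Simes test, the required relations between critical values can be read from the formula $j\alpha/n$. The critical values of TMTI$_\infty$ are defined only implicitly, through an $n$-dimensional boundary crossing probability. Our main contribution is to prove that they interlace all the same. The proof converts a boundary for $n$ order statistics into a boundary for $n+1$ order statistics with exactly the same crossing probability, and then locates the new boundary.

\section{The TMTI$_\infty$ test and its closure}

\subsection{Notation and setup}
Let $\I\coloneqq\{1,\dots,m\}$ with $m\ge2$, and label the hypotheses $H_1,\dots,H_m$ so that their $p$-values satisfy $p_1\le\dots\le p_m$. For $\J\subseteq\I$, put $H_\J\coloneqq\bigcap_{i\in\J}H_i$ and let $p^\J_{(j)}$ be the $j$th smallest $p$-value in $\J$. For $0\le j\le n$, define
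\[
B_{j,n}(t)\coloneqq\sum_{l=j}^n\binom nl t^l(1-t)^{n-l}.
\]
Thus $B_{0,n}=1$, and for $j\ge1$ the function $B_{j,n}$ is the CDF of the $j$th smallest, $U_{j:n}$, of $n$ independent $U(0,1)$ variables.

\begin{definition}
For a set $\J$ of size $n\ge1$, the TMTI$_\infty$ statistic and its local $p$-value are
\[
Z^\J\coloneqq\min_{1\le j\le n}B_{j,n}(p^\J_{(j)}),\qquad \phi(\J)\coloneqq\gamma_n(Z^\J),
\]
where $\gamma_n$ is the CDF of $\min_jB_{j,n}(U_{j:n})$.
\end{definition}

These local tests are valid when the $p$-values of the true hypotheses are independent and stochastically at least uniform. Our results on shortcuts are deterministic and hold for every vector of observed $p$-values.

The function $\gamma_n$ is a continuous, strictly increasing bijection of $[0,1]$. Given $\alpha\in(0,1)$, we define the critical values
\[
c_n\coloneqq\gamma_n^{-1}(\alpha),\qquad \ell_{j,n}\coloneqq B_{j,n}^{-1}(c_n),\qquad 1\le j\le n.
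\]
We call $\J$ \emph{retained} if $\phi(\J)>\alpha$. For $|\J|=n$, this means that $p^\J_{(j)}>\ell_{j,n}$ for all $j\le n$.

\subsection{Closed testing and the number of steps}
The Closed Testing Procedure rejects $H_\cS$ at level $\alpha$ if no superset of $\cS$ is retained. The adjusted $p$-value of $H_i$ is $\tilde p_i\coloneqq\max_{\J\ni i}\phi(\J)$. As in \citet{mm}, a \emph{step} is the computation of one local $p$-value $\phi(\J)$ with $|\J|\ge2$. Singletons cost nothing, since $\phi(\{i\})=p_i$.

For $n\ge|\cS|$, let $\cS^{[n]}$ consist of $\cS$ and the $n-|\cS|$ largest indices outside $\cS$. Put
\[
\K_n\coloneqq\{m-n+1,\dots,m\},\qquad T_n\coloneqq\phi(\K_n),\qquad A_{i,n}\coloneqq\phi(\{i\}^{[n]}).
\]
The statistic is nondecreasing in each ordered $p$-value. Hence $T_n$ is the largest local $p$-value among sets of size $n$, and $\tilde p_i=\max_nA_{i,n}$. The quadratic shortcut evaluates all of the $A_{i,n}$.

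\section{Comparison of $\gamma$ across sample sizes}

\subsection{Adding an observation to a boundary}
For $0=a_0<a_1<\dots<a_n<1$, let $V_n(a)\coloneqq\PP(U_{j:n}>a_j\text{ for }j=1,\dots,n)$, and define
\begin{equation}\label{eq:G}
G_0\coloneqq1,\qquad G_j(t)\coloneqq j\int_{a_j}^tG_{j-1}(s)\,ds,\quad 1\le j\le n.
\end{equation}
Then $G_j>0$ on $(a_j,1]$, and integrating the constant joint density of the order statistics gives $V_n(a)=G_n(1)$. The $G_j$ are the classical Gon\v carov polynomials \citep[see][]{ky}. Both \citet{mns} and \citet{mm} compute $\gamma_n$ by this integration.

\begin{lemma}\label{lem:lift}
For each $j\in\{1,\dots,n\}$ there is a number $b_j\in(a_{j-1},a_j)$ such that
\begin{equation}\label{eq:root}
b_jG_{j-1}(b_j)=(n+1-j)\int_{b_j}^{a_j}G_{j-1}(s)\,ds.
\end{equation}
With $b_{n+1}\coloneqq a_n$, we have $V_{n+1}(b)=V_n(a)$.
\end{lemma}

For example, the Simes boundary $a_j=j\alpha/n$ is sent to $b_j=j\alpha/(n+1)$. A TMTI$_\infty$ boundary is in general not sent to a boundary of the same kind, but it can be placed between two of them. This gives the next result.

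\begin{theorem}\label{thm:gamma}
For every $n\ge1$,
\begin{enumerate}
\item[(a)] $\gamma_n(x)<\gamma_{n+1}(x)$ for all $x\in(0,1)$;
\item[(b)] $\gamma_{n+1}(x^{(n+1)/n})\le\gamma_n(x)$ for all $x\in(0,1/26]$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) is stated as Lemma 3 of \citet{mm}. The argument there relies on the statistic decreasing whenever a $p$-value is added. This can fail: the statistic is $0.1$ for the single $p$-value $0.1$, and $0.19$ for the pair $(0.1,0.9)$. We know of no earlier proof of either part.
\end{remark}

\subsection{Interlacing of the critical values}
Let $n_\alpha\coloneqq\min\{n\ge2:\gamma_n(1/26)\ge\alpha\}$.

\begin{theorem}\label{thm:interlace}
The number $n_\alpha$ is finite for every $\alpha\in(0,1)$, and $n_\alpha=2$ when $\alpha\le0.05$. For $1\le j\le n$,
\begin{align}
\ell_{j,n+1}&<\ell_{j,n}&&\text{for all }n\ge1,\label{eq:left}\\
\ell_{j,n}&\le\ell_{j+1,n+1}&&\text{for all }n\ge n_\alpha.\label{eq:right}
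\end{align}
\end{theorem}

The two inequalities play different roles. By \eqref{eq:left}, a single set size decides all the rejections. By \eqref{eq:right}, that size can be found by bisection.

\begin{remark}
Some restriction in \eqref{eq:right} is necessary. Direct calculation gives
\begin{equation}\label{eq:g2}
\gamma_2(x)=x+2(1-\sqrt x)(1-\sqrt{1-x}).
\end{equation}
For $\alpha>4/5$, this implies $\gamma_2(\alpha^2)>\alpha$, and so $\ell_{2,2}<\alpha=\ell_{1,1}$. We do not claim that the constant $1/26$ is optimal.
\end{remark}

\section{Strong FWER control in few steps}

Let $h$ be the largest $n$ for which $\K_n$ is retained, with $h=0$ if there is none. No set with more than $h$ elements is retained. Once \eqref{eq:left} is known, the following lemma is a form of the shortcut of \citet{ghs}.

\begin{lemma}\label{lem:h}
For a nonempty set $\cS\subseteq\I$, the following are equivalent:
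\begin{enumerate}
\item[(i)] the Closed Testing Procedure does not reject $H_\cS$;
\item[(ii)] $|\cS|\le h$ and $p^\cS_{(j)}>\ell_{j,h}$ for all $j\le|\cS|$;
\item[(iii)] $|\cS|\le h$ and $\cS^{[h]}$ is retained.
\end{enumerate}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider the Closed Testing Procedure with TMTI$_\infty$ local tests.
\begin{enumerate}
\item[(a)] For every $\alpha\in(0,1)$, the value $h$ and the elementary hypotheses rejected at level $\alpha$ can be found in at most
\[
2\lceil\log_2m\rceil+n_\alpha-2
\]
steps. For $\alpha\le0.05$, this is $2\lceil\log_2m\rceil$.
\item[(b)] All the adjusted $p$-values $\tilde p_1,\dots,\tilde p_m$ can be found in at most $3(m-1)$ steps.
\end{enumerate}
\end{theorem}

Algorithms \ref{alg:level} and \ref{alg:adjust} attain these bounds. Neither uses a table of critical values, and Algorithm \ref{alg:level} evaluates $\gamma_n$ for only $\mathcal O(\log m)$ values of $n$.

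\begin{algorithm}[ht]
\caption{Rejections at level $\alpha$}\label{alg:level}
\DontPrintSemicolon
\KwIn{Sorted $p$-values $p_1\le\dots\le p_m$ and a level $\alpha$}
Find by bisection the largest $h\in\{n_\alpha,\dots,m\}$ with $T_h>\alpha$.\;
If there is none, find $h$ by inspecting $T_n$ for all $n\le\min(m,n_\alpha-1)$.\;
If $h=0$, reject all hypotheses and stop.\;
Find by bisection the number $r$ of indices $i$ with $A_{i,h}\le\alpha$, and reject $H_1,\dots,H_r$.\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{All adjusted $p$-values}\label{alg:adjust}
\DontPrintSemicolon
\KwIn{Sorted $p$-values $p_1\le\dots\le p_m$}
Compute $T_1,\dots,T_m$.\;
List as $\nu_1<\dots<\nu_s=m$ the sizes $n$ such that $T_n>T_l$ for all $l>n$.\;
$w\leftarrow s+1$\;
\For{$i=1,\dots,m$}{
\lWhile{$w>1$ and $A_{i,\nu_{w-1}}=T_{\nu_{w-1}}$}{$w\leftarrow w-1$}
$\tilde p_i\leftarrow\max(A_{i,\nu_{w-1}},T_{\nu_w})$, omitting the first term if $w=1$ and the second if $w=s+1$.\;
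}
\end{algorithm}

\subsection{A lower bound for general monotone statistics}
Theorem \ref{thm:main} has to use more than monotonicity. Let $\mathcal M$ be the class of all families of local tests in which, for each size $n$, the statistic is a coordinatewise nondecreasing function of the ordered $p$-values with values in $[0,1]$, and the local $p$-value is obtained from its CDF under independent uniforms. These families satisfy Conditions (C1)--(C3) of \citet{mm}, with all transformations $F_{(j)}$ equal to the identity.

\begin{theorem}\label{thm:lower}
Consider a deterministic algorithm that knows $p_1,\dots,p_m$, learns about the local tests only by taking steps, and is correct for every family in $\mathcal M$. In the worst case, it needs at least $m(m-1)/2$ steps to find all adjusted $p$-values, and at least $m-1$ steps to find the rejections at a given level $\alpha\in(0,1)$.
\end{theorem}

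Thus, the count of \citet{mm} is exactly optimal for adjusted $p$-values over their class, and both parts of Theorem \ref{thm:main} go below what a general shortcut can achieve.

\section{Confidence sets and $k$-FWER control}

Let $t_\alpha(\cS)$ be the size of the largest subset of $\cS$ whose joint hypothesis is not rejected by the Closed Testing Procedure, or zero if there is none. \citet{gs} showed that $\{|\cS|-t_\alpha(\cS),\dots,|\cS|\}$ are simultaneous $1-\alpha$ confidence sets for the number of false hypotheses in $\cS$. In particular, rejecting $H_1,\dots,H_i$ for the largest $i$ with $t_\alpha(\{1,\dots,i\})<k$ controls the $k$-FWER, the probability of $k$ or more false rejections. The algorithms of \citet{mm} take $\mathcal O(m)$ steps for $t_\alpha(\I)$, $\mathcal O(m^2)$ steps for a general set, and $\mathcal O(m^3)$ steps for the $k$-FWER. All three tasks have logarithmic cost.

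\begin{theorem}\label{thm:sets}
With TMTI$_\infty$ local tests, $t_\alpha(\I)=h$ can be found in $\lceil\log_2m\rceil+n_\alpha-2$ steps. After that, it takes at most
\begin{enumerate}
\item[(a)] $\lceil\log_2(|\cS|+1)\rceil$ steps to find $t_\alpha(\cS)$ for any given $\cS$;
\item[(b)] $\lceil\log_2(m+1)\rceil$ steps to find the $k$-FWER rejections for any given $k$;
\item[(c)] $m$ steps to find the $k$-FWER rejections for all $k$.
\end{enumerate}
\end{theorem}

\section{Computational considerations}

By working with the coefficients of the polynomials in \eqref{eq:G}, a step can be carried out with $\mathcal O(m)$ evaluations of beta CDFs and quantiles and $\mathcal O(m^2)$ arithmetic operations \citep{mns}. Algorithm \ref{alg:level} then uses $\mathcal O(m^2\log m)$ operations, calibration included. The corresponding bounds are $\mathcal O(m^3)$ for a linear scan and $\mathcal O(m^4)$ for the quadratic shortcut. Our theorems concern the exact functions $\gamma_n$. Separate Monte Carlo estimates of these functions need not satisfy Theorem \ref{thm:gamma}.

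\section{Conclusion}

We have shown that the critical values of TMTI$_\infty$ interlace, for all sample sizes at least two when $\alpha\le0.05$, and for all sufficiently large sample sizes at any level. As a consequence, exact closed testing takes logarithmically many local tests at a fixed level and linearly many for all adjusted $p$-values. Neither order is attainable for general monotone statistics. The proofs use the untruncated statistic and its calibration under independence. They do not cover the truncated TMTI tests or other exchangeable null distributions.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:lift}}
Define $\hat G_0\coloneqq1$, $\hat G_{n+1}(t)\coloneqq tG_n(t)$, and
\[
\hat G_j(t)\coloneqq\frac{jtG_{j-1}(t)+(n+1-j)G_j(t)}{n+1},\qquad1\le j\le n.
\]
We have $\hat G_1'=1$. For $2\le j\le n+1$, the relation $G_l'=lG_{l-1}$ gives
\[
\hat G_j'(t)=\frac{j\{(j-1)tG_{j-2}(t)+(n+2-j)G_{j-1}(t)\}}{n+1}=j\hat G_{j-1}(t).
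\]
Let $j\le n$. Since $a_{j-1}G_{j-1}(a_{j-1})=0$ and $G_j(a_{j-1})<0$, we have $\hat G_j(a_{j-1})<0$. Since $G_{j-1}(a_j)>0=G_j(a_j)$, we have $\hat G_j(a_j)>0$. Thus $\hat G_j$ has a zero $b_j\in(a_{j-1},a_j)$, and the equation $\hat G_j(b_j)=0$ is \eqref{eq:root}. Also $\hat G_{n+1}(a_n)=0$. Therefore $b$ is strictly increasing, and $\hat G_j(t)=j\int_{b_j}^t\hat G_{j-1}(s)\,ds$ for all $j\le n+1$. The $\hat G_j$ are then the polynomials \eqref{eq:G} of the boundary $b$, so
\[
V_{n+1}(b)=\hat G_{n+1}(1)=G_n(1)=V_n(a).
\]

\subsection{Two auxiliary lemmas}
Fix $n$ and write $B_j\coloneqq B_{j,n}$. For $t\in(0,1)$ and $0\le j\le n$, put
\[
e_j(t)\coloneqq t(1-t)\frac{B_j'(t)}{B_j(t)},\qquad d_j(t)\coloneqq e_j(t)-j+(n+1)t.
\]
We use the standard fact that a log-concave density has a log-concave CDF and a log-concave survival function. The first part of the next lemma is an analogue of the convexity of the normal hazard rate \citep{sampford}.

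\begin{lemma}\label{lem:beta}
Let $t\in(0,1)$.
\begin{enumerate}
\item[(a)] The sequence $e_0(t),\dots,e_n(t)$ is nondecreasing and convex.
\item[(b)] If $1\le j\le n$ and $B_j(t)\le1/26$, then $d_{j-1}(t)\le e_j(t)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the argument $t$. For real $\nu>0$, let
\[
I(\nu)\coloneqq\int_0^1\frac{w^{\nu-1}\,dw}{(1-t+tw)^{n+1}}
=\int_0^\infty\frac{\exp(-\nu z)\,dz}{(1-t+t\exp(-z))^{n+1}}.
\]
Substituting $s=tw/(1-t+tw)$ in $\int_0^ts^{j-1}(1-s)^{n-j}ds$ shows that $e_j=1/I(j)$ for $1\le j\le n$. We define $e_\nu\coloneqq1/I(\nu)$ for all $\nu>0$. This function increases in $\nu$ and tends to $0=e_0$ as $\nu\downarrow0$.

The last integrand is log-concave in $z$. If $X$ has density proportional to it, then $\PP(X>z+z')\le\PP(X>z)\PP(X>z')$ for $z,z'\ge0$. Integration over $z$ and $z'$ gives $\EE X^2\le2(\EE X)^2$. Hence
\[
\frac{d^2e_\nu}{d\nu^2}=\frac{2(\EE X)^2-\EE X^2}{I(\nu)}\ge0,
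\]
which proves (a).

For (b), suppose first that $j=1$. Then $(1-t)^n\ge25/26$, so $d_0=(n+1)t\le2nt\le2\log(26/25)\le2/25$. On the other hand, $e_1=nt(1-t)^n/B_1(t)\ge(1-t)^n\ge25/26$, and the claim follows.

Now let $j\ge2$, and put $L\coloneqq-\log B_j(t)\ge\log26>13/4$. Since $B_j$ is increasing and log-concave, $q(z)\coloneqq B_j^{-1}(\exp(-z))$ is convex on $[0,\infty)$. So is
\[
\Psi(z)\coloneqq\int_0^\infty q(z+s)\exp(-s)\,ds=\EE[U_{j:n}\mid U_{j:n}\le q(z)].
\]
Note that $\Psi'=\Psi-q$, $\Psi(0)=j/(n+1)$ and $q(L)=t$. Integrating the identity $\{s(1-s)B_j'(s)\}'=\{j-(n+1)s\}B_j'(s)$ over $(0,t)$ gives $e_j=j-(n+1)\Psi(L)$. Thus
\[
e_j=(n+1)\{\Psi(0)-\Psi(L)\},\qquad d_j=(n+1)\{t-\Psi(L)\}=-(n+1)\Psi'(L),
\]
and convexity of $\Psi$ yields
\begin{equation}\label{eq:de}
d_j\le e_j/L.
\end{equation}
The density of $U_{j:n}$ is $s^{j-1}$ times a nonincreasing function, so $\Psi(L)\le jt/(j+1)$. Equivalently, $j-e_j\le jd_j$. Together with \eqref{eq:de}, this gives
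\begin{equation}\label{eq:elow}
\frac1{e_j}\le\frac1j+\frac1L\le\frac12+\frac1L.
\end{equation}

It remains to compare $d_{j-1}$ with $d_j$. Integrating the derivative of $w^l(1-t+tw)^{-n}$ over $(0,1)$ gives $1=l(1-t)I(l)-(n-l)tI(l+1)$, that is,
\[
d_l=t+(n-l)t\,\frac{e_{l+1}-e_l}{e_{l+1}},\qquad1\le l\le n.
\]
Let $\Delta\coloneqq e_j-e_{j-1}\ge0$. By convexity, $e_{j+1}\ge e_j+\Delta$. Therefore
\[
d_{j-1}=t+(n-j+1)t\frac\Delta{e_j},\qquad d_j\ge t+(n-j)t\frac\Delta{e_j+\Delta}.
\]
It follows that $d_{j-1}\le d_j(1+\Delta/e_j)$, and by \eqref{eq:de} that $d_{j-1}-d_j\le\Delta/L$. By definition, $d_{j-1}-d_j=1-\Delta$. Hence $\Delta\ge L/(L+1)$ and $d_{j-1}-d_j\le1/(L+1)$. Using \eqref{eq:de}, \eqref{eq:elow} and $L>13/4$, we conclude that
\[
\frac{d_{j-1}}{e_j}\le\frac1L+\frac{1/2+1/L}{L+1}\le\frac{110}{221}<\frac12.\qedhere
\]
\end{proof}

Now fix $x\in(0,1)$, let $a_0\coloneqq0$ and $a_j\coloneqq B_j^{-1}(x)$, and let $G_j$ be given by \eqref{eq:G}. Then $\gamma_n(x)=1-V_n(a)$. We bound the growth of $G_j$ from both sides by explicit functions. For $0\le j\le n$, define
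\[
E_j(t)\coloneqq\frac1{\binom nj(1-t)^{n+1-j}},\qquad R_j\coloneqq(B_j-x)E_j,\qquad S_j(t)\coloneqq t^j\Big(1-\frac x{B_j(t)}\Big).
\]
Both $R_j$ and $S_j$ are positive on $(a_j,1)$, and they vanish at $a_j$ when $j\ge1$. For $1\le j\le n$, direct calculation gives
\begin{equation}\label{eq:E}
E_j'=\frac{n+1-j}{1-t}E_j=jE_{j-1},\qquad B_j'E_j=\frac{jt^{j-1}}{1-t}=j(B_{j-1}-B_j)E_{j-1}.
\end{equation}
Consequently, the $R_j$ satisfy the same recursion as the $G_j$:
\begin{equation}\label{eq:R}
R_j'=jR_{j-1},\qquad R_j(a_j)=0.
\end{equation}

\begin{lemma}\label{lem:ratio}
For $0\le j\le n-1$, the ratio $G_j/R_j$ is nonincreasing on $(a_j,1)$, and the ratio $G_j/S_j$ is nondecreasing there.
\end{lemma}

\begin{proof}
We use the monotone form of l'H\^opital's rule. If $f(a)=g(a)=0$, $g'>0$ and $f'/g'$ is monotone on $(a,1)$, then $f/g$ is monotone in the same direction. Indeed, $f(t)/g(t)$ is the average of $f'/g'$ over $(a,t)$ with weight $g'$.

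For $j=0$, the two ratios are $(1-t)^{n+1}/(1-x)$ and $1/(1-x)$. Let $1\le j\le n-1$ and assume the claims for $j-1$. By \eqref{eq:R}, $G_j'/R_j'=G_{j-1}/R_{j-1}$, which gives the first claim for $j$.

For the second, put $\kappa\coloneqq x/B_{j-1}$ and $\theta\coloneqq B_{j-1}B_{j+1}/B_j^2$. On $(a_j,1)$, the function $\kappa$ is nonincreasing and lies in $(0,1)$. By Lemma \ref{lem:beta}(a),
\[
t(1-t)(\log\theta)'=e_{j-1}-2e_j+e_{j+1}\ge0.
\]
So $\theta$ is nondecreasing, and $\theta\le\theta(1)=1$. Since $tB_j'=j(B_j-B_{j+1})$, we have $S_j'=jt^{j-1}(1-\theta\kappa)>0$, and thus
\[
\frac{G_j'}{S_j'}=\frac{G_{j-1}}{S_{j-1}}\cdot\frac{1-\kappa}{1-\theta\kappa}.
\]
The last factor is nondecreasing in $\theta$ and, as $\theta\le1$, nonincreasing in $\kappa$. Both factors are therefore positive and nondecreasing in $t$, and the rule applies again.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gamma}}
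Keep the notation above, and let $b$ be the boundary from Lemma \ref{lem:lift}. Then $\gamma_n(x)=1-V_{n+1}(b)$. Put $y_j\coloneqq B_{j,n+1}(b_j)$. Since $b_{n+1}=a_n=x^{1/n}$, we have $y_{n+1}=x^{(n+1)/n}<x$. It suffices to prove, for $1\le j\le n$, that
\begin{equation}\label{eq:goal}
y_j\le x\quad\text{always},\qquad y_j\ge x^{(n+1)/n}\quad\text{if }x\le1/26.
\end{equation}
Indeed, the first inequality places $b$ below the boundary $(B_{j,n+1}^{-1}(x))_j$, strictly so in the last coordinate. With positive probability, the order statistics stay above $b$ but cross that boundary, which gives (a). The second inequality places $b$ above $(B_{j,n+1}^{-1}(x^{(n+1)/n}))_j$, which gives (b).

Fix $j\le n$, and write
\[
t\coloneqq b_j,\qquad u\coloneqq B_j(t)/x,\qquad v\coloneqq B_{j-1}(t)/x,\qquad W\coloneqq G_{j-1}/R_{j-1}.
\]
As $a_{j-1}<t<a_j$, we have $0<u<1<v$. Conditioning on one of the $n+1$ observations shows that
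\begin{equation}\label{eq:y}
y_j=tB_{j-1}(t)+(1-t)B_j(t)=x\{tv+(1-t)u\}.
\end{equation}
By Lemma \ref{lem:ratio}, $W$ is nonincreasing, so
\[
\rho\coloneqq\frac{\int_t^{a_j}W(s)R_{j-1}(s)\,ds}{W(t)\int_t^{a_j}R_{j-1}(s)\,ds}
\quad\text{satisfies}\quad\frac{W(a_j)}{W(t)}\le\rho\le1.
\]
Equations \eqref{eq:root} and \eqref{eq:R} give $jtR_{j-1}(t)=-\rho(n+1-j)R_j(t)$. By the first identity in \eqref{eq:E}, this becomes
\begin{equation}\label{eq:balance}
t(v-1)=\rho(1-t)(1-u).
\end{equation}
Since $\rho\le1$, it follows from \eqref{eq:y} that $y_j\le x$.

Now assume that $x\le1/26$. Let
\[
D(s)\coloneqq\frac{S_{j-1}(s)}{R_{j-1}(s)}=\binom n{j-1}\frac{s^{j-1}(1-s)^{n+2-j}}{B_{j-1}(s)}.
\]
For $s\in(a_{j-1},a_j]$ we have $B_j(s)\le1/26$, so Lemma \ref{lem:beta}(b) gives
\[
s(1-s)\frac d{ds}\log\Big(D(s)\sqrt{B_j(s)}\Big)=-d_{j-1}(s)+\frac{e_j(s)}2\ge0.
\]
Moreover, $W=(G_{j-1}/S_{j-1})D$, and the first factor is nondecreasing by Lemma \ref{lem:ratio}. Hence $W\sqrt{B_j}$ is nondecreasing on this interval, and
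\[
\rho\ge W(a_j)/W(t)\ge\sqrt u.
\]
We have $v\log v\ge v-1$. We also have $\sqrt u(1-u)\ge u\log(1/u)$, which is the inequality $\sinh z\ge z$ at $z=\frac12\log(1/u)$. Inserting these in \eqref{eq:balance} yields
\begin{equation}\label{eq:ent}
tv\log v+(1-t)u\log u\ge0.
\end{equation}

Finally, take $n+1$ independent Bernoulli$(t)$ variables and condition on their sum being at least $j$. This event has probability $y_j$, so the conditional law has relative entropy $\log(1/y_j)$ with respect to the product law. Each of its marginals has likelihood ratio $xv/y_j$ at one and $xu/y_j$ at zero. By subadditivity of entropy, relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Using \eqref{eq:y} and \eqref{eq:ent}, we obtain
\[
\log\frac1{y_j}\ge(n+1)\Big\{\frac{txv}{y_j}\log\frac{xv}{y_j}+\frac{(1-t)xu}{y_j}\log\frac{xu}{y_j}\Big\}\ge(n+1)\log\frac x{y_j}.
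\]
Thus $y_j^n\ge x^{n+1}$, which completes the proof of \eqref{eq:goal}.

\subsection{Proof of Theorem \ref{thm:interlace}}
By \eqref{eq:g2}, $\gamma_2(x)\ge x(2-\sqrt x)$. Hence $\gamma_2(1/26)>0.069$, and $n_\alpha=2$ for $\alpha\le0.05$.

To see that $n_\alpha$ is always finite, fix $0<t_1<\dots<t_d<1$. By joint asymptotic normality of sample quantiles, the variables $B_{j,n}(U_{j:n})$ with $j=\lceil nt_l\rceil$ converge jointly in law to $(\Phi(X_l))_{l\le d}$. Here $\Phi$ is the standard normal CDF, and $X$ is a Gaussian vector with standard marginals and correlations $\{t_l(1-t_{l'})/(t_{l'}(1-t_l))\}^{1/2}$ for $l<l'$. The $t_l$ can be chosen to make all these correlations arbitrarily small. Therefore $\liminf_n\gamma_n(x)\ge1-(1-x)^d$ for every $d$, and $\gamma_n(1/26)\to1$.

Theorem \ref{thm:gamma}(a) gives $c_{n+1}<c_n$. Since $B_{j,n+1}\ge B_{j,n}$, this proves \eqref{eq:left}.

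If $n\ge n_\alpha$, then $c_n\le c_{n_\alpha}\le1/26$. Theorem \ref{thm:gamma}(b) with $x=c_n$ gives $c_n^{(n+1)/n}\le c_{n+1}$. The inequality of \citet{lw} states that the $n$th power of the volume of a compact set in $\mathbb R^{n+1}$ is at most the product of the volumes of its projections onto the $n+1$ coordinate hyperplanes. Apply it to the set of points of $[0,1]^{n+1}$ with at least $j+1$ coordinates in $[0,t]$. Each projection has volume $B_{j,n}(t)$, so $B_{j+1,n+1}(t)^n\le B_{j,n}(t)^{n+1}$. Taking $t=\ell_{j,n}$, we get
\[
B_{j+1,n+1}(\ell_{j,n})\le c_n^{(n+1)/n}\le c_{n+1},
\]
which is \eqref{eq:right}.

\subsection{Proof of Lemma \ref{lem:h}}
Assume (i), and let $\J\supseteq\cS$ be retained. Then $|\cS|\le|\J|\le h$, and \eqref{eq:left} gives $p^\cS_{(j)}\ge p^\J_{(j)}>\ell_{j,|\J|}\ge\ell_{j,h}$ for $j\le|\cS|$. This is (ii).

Assume (ii), and let $i$ be the $j$th smallest index in $\cS^{[h]}$. If none of the added indices is at most $i$, then $p_i=p^\cS_{(j)}>\ell_{j,h}$. Otherwise, $\cS^{[h]}$ contains every index from $i$ to $m$. Then $i=m-h+j$, and $p_i>\ell_{j,h}$ because $\K_h$ is retained. This proves (iii). Finally, (iii) implies (i) by definition.

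\subsection{Proof of Theorem \ref{thm:main}}
\textbf{Part (a).} The $j$th smallest $p$-value in $\K_n$ is the $(j+1)$th smallest in $\K_{n+1}$. By \eqref{eq:right}, if $n\ge n_\alpha$ and $\K_{n+1}$ is retained, then so is $\K_n$. The sizes $n\in\{n_\alpha,\dots,m\}$ with $T_n>\alpha$ therefore form an initial segment, possibly empty. There are at most $m$ possible segments, so bisection identifies the right one in $\lceil\log_2m\rceil$ steps. If it is nonempty, its last element is $h$. Otherwise, inspecting the smaller sizes takes at most $n_\alpha-2$ further steps.

If $h=0$, every hypothesis is rejected. If $h\ge1$, Lemma \ref{lem:h} shows that $H_i$ is rejected exactly when $A_{i,h}\le\alpha$. The sequence $A_{i,h}$ is nondecreasing in $i$, and $A_{m,h}=T_h>\alpha$. So the rejected indices are $1,\dots,r$ for some $r\in\{0,\dots,m-1\}$, and bisection finds $r$ in $\lceil\log_2m\rceil$ steps.

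\textbf{Part (b).} Let $g_n(p)\coloneqq\gamma_n(1-(1-p)^n)$. This is nondecreasing in $p$ and, by Theorem \ref{thm:gamma}(a), in $n$. We claim that
\begin{equation}\label{eq:A}
A_{i,n}=\min(T_n,g_n(p_i)).
\end{equation}
If $i\notin\K_n$, then $\{i\}^{[n]}$ is obtained from $\K_n$ by lowering its smallest $p$-value to $p_i$. Its statistic is therefore $\min(Z^{\K_n},B_{1,n}(p_i))$. If $i\in\K_n$, then $\{i\}^{[n]}=\K_n$ and $B_{1,n}(p_i)\ge Z^{\K_n}$. In both cases, \eqref{eq:A} follows.

By \eqref{eq:A}, $A_{i,l}\ge A_{i,n}$ whenever $l>n$ and $T_l\ge T_n$. Hence $\tilde p_i=\max_wA_{i,\nu_w}$, with $\nu_1,\dots,\nu_s$ as in Algorithm \ref{alg:adjust}. As $w$ increases, $T_{\nu_w}$ decreases and $g_{\nu_w}(p_i)$ does not. Let $w(i)$ be the first $w$ with $g_{\nu_w}(p_i)\ge T_{\nu_w}$, or $s+1$ if there is none. Then
\[
A_{i,\nu_w}=\begin{cases}g_{\nu_w}(p_i)<T_{\nu_w},&w<w(i),\\ T_{\nu_w},&w\ge w(i).\end{cases}
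\]
The maximum is thus attained at $w(i)-1$ or $w(i)$. Since $w(i)$ is nonincreasing in $i$, the inner loop of the algorithm stops at $w(i)$, and the output is correct.

Computing the $T_n$ takes $m-1$ steps. Each later evaluation either lowers $w$ or ends the inner loop. The first kind occurs at most once for each size, and so costs at most $m-1$ steps. The second occurs at most once for each $i<m$, and never for $i=m$, since $A_{m,n}=T_n$. Its value is reused in the formula for $\tilde p_i$. The total is at most $3(m-1)$.

\subsection{Proof of Theorem \ref{thm:lower}}
Fix $\alpha\in(0,1)$ and let $p_i\coloneqq\alpha(m+1)^{i-m-1}$. As a reference family, use the smallest $p$-value as the statistic for every size. Its local $p$-values are $1-(1-p_{\min\J})^{|\J|}$, so its adjusted $p$-values satisfy $\tilde p_i\le mp_i<\alpha$.

Let $2\le n\le m$, $i\le m-n+1$ and $\delta\in(p_i,1)$, and put $\J^*\coloneqq\{i\}\cup\K_{n-1}$. Change the statistic for size $n$ only, by sending $u_1\le\dots\le u_n$ to
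\[
\begin{cases}\max(u_1,\delta),&\text{if }u_j\ge p^{\J^*}_{(j)}\text{ for all }j,\\u_1,&\text{otherwise.}\end{cases}
\]
This function is coordinatewise nondecreasing, so it defines a family in $\mathcal M$. Its null CDF equals that of the minimum at every point of $[0,p_i]\cup[\delta,1]$. Among sets of size $n$ with smallest index at most $i$, only $\J^*$ falls under the first case. The local $p$-values of the other such sets are unchanged, while that of $\J^*$ becomes $1-(1-\delta)^n>\delta$.

For the first bound, take $\delta=p_{i+1}$. Sets with smallest index above $i$ then also keep their statistics and their local $p$-values. The two families therefore give the same answer on every set except $\J^*$. They give different values of $\tilde p_i$, since $\delta>mp_i$. On the reference family, a correct algorithm must thus evaluate every such $\J^*$. There are $\sum_{n=2}^m(m-n+1)=m(m-1)/2$ of them.

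For the second bound, take $i=m-n+1$ and $\delta=\alpha$. Then $\J^*=\K_n$, and every set of size $n$ has smallest index at most $i$. Again only the local $p$-value of $\J^*$ changes, and $H_m$ is no longer rejected. So each of $\K_2,\dots,\K_m$ must be evaluated.

\subsection{Proof of Theorem \ref{thm:sets}}
The identity $t_\alpha(\I)=h$ follows from the definitions, and the cost of finding $h$ was bounded in the proof of Theorem \ref{thm:main}. Let $1\le r\le|\cS|$. By condition (ii) of Lemma \ref{lem:h}, $t_\alpha(\cS)\ge r$ if and only if the set of the $r$ largest indices in $\cS$ is not rejected. By condition (iii), this is decided in at most one step. Bisection over $r$ proves (a).

The sequence $t_\alpha(\{1,\dots,i\})$ is nondecreasing in $i$, so bisection over $i\in\{0,\dots,m\}$ proves (b). Its increments are zero or one, because a nonempty subset of an unrejected set is unrejected. Each term is therefore obtained from the previous one in at most one step, which proves (c).

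\end{document}
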